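# Population Monotonicity with Weighted Seats

Claude

*Autonomous unpublished manuscript*

**Abstract.** An apportionment method is population monotone if, whenever one party's vote grows relative to another's, it never happens that the first loses representation while the second gains some. When all seats have the same value, the divisor methods have this property. We ask what it costs when seats have different objective weights. With at most three parties, it is compatible with lower and upper quota up to one seat. With four or more parties and weights whose subset sums are distinct, every anonymous population monotone method gives nothing to a party that is outvoted by two others. For arbitrary weights, and without any symmetry assumption, we characterise the population monotone methods under which the representation of at least four parties can vary. We deduce that, for generic weights and any fixed number of at least four parties, the smallest worst-case distance to quota that such a method can achieve is of the order of the sum of the distinct weights.

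## 1 Introduction

Sharing seats among parties in proportion to their votes is one of the oldest problems of social choice. Much of its theory is organised around the *population paradox*, in which a party grows relative to a rival and yet loses representation while the rival gains some. Divisor methods avoid this paradox, and this is a principal argument for using them [1].

Chingoma, Endriss, de Haan, Haret and Maly [4] introduced a model in which every seat has an objective weight, as when parties share committee chairs of unequal importance. They found that relaxed quota axioms remain satisfiable, and they listed population monotonicity among the topics for future work. Their methods do exhibit the paradox (Example 1). We ask a broader question: *how much proportional representation is left once the paradox is forbidden?*

With four or more parties, the answer depends on the arithmetic of the weights. To avoid the paradox, a method must be able to treat different sets of seats as interchangeable. For this, their weights must be exactly equal, and near equality does not help.

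**Related work.** For unit weights, Balinski and Young [1] characterise the population monotone methods as the divisor methods, under standing assumptions that include anonymity, homogeneity and exactness on integer quotas. They also treat a single house size, where three parties are an exceptional case. Our characterisation extends this result to weighted seats and needs none of these assumptions. Dropping exactness is essential, since weighted seats generally cannot provide it. The methods we obtain resemble the parametric rules for divisible claims problems [11, 8]. Party-specific divisors were used for unit weights by Gölz, Peters and Procaccia [5].

Population monotonicity is known to be incompatible with the conjunction of lower and upper quota [1]. This remains true without symmetry assumptions for five parties [5], and for four parties if different house sizes are compared [9]. For unit weights, however, either half of quota can be kept, and the distance to quota can be bounded independently of the number of seats. We show that both facts fail with weighted seats.

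Picking sequences based on divisor methods have been studied for the allocation of ministries [2]. Chakraborty, Schmidt-Kraepelin and Suksompong [3] show that, with subjective values and three parties, the traditional sequences can harm a party whose entitlement rises. (In their paper, "population-monotonicity" refers to adding an agent.) We will see that objective weights restore monotonicity for three parties.

**Contribution.** For at most three parties, we show that a known picking sequence is population monotone and satisfies both quota axioms up to one seat. For any number of parties and any weights, we determine how many parties an anonymous population monotone method can represent in an election without ties. With at least four parties and distinct subset sums, the answer is at most two.

Our main technical result characterises all population monotone methods under which the representation of at least four parties can vary. We use it to bound the cost of the axiom. Let $\sigma$ be the sum of the distinct weights and $m$ the number of parties. A distance to quota below $2m^2\sigma$ is always achievable. For $m\ge4$ and generic weights, a distance above $\sigma/400$ is unavoidable. Table 1 summarises the axiomatic results.

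**Outline.** Section 2 presents the model and Section 3 treats three parties. Section 4 counts the parties that can be represented. Section 5 contains the characterisation, and Section 6 applies it to quota. Two short proofs and one example are in the Appendix.

## 2 The Model

We use the model of [4] and write $[k]=\{1,\dots,k\}$. There are $m\ge2$ *parties* and $k$ *seats*, with positive integer *weights* $w_1\ge\dots\ge w_k$ of total $\omega$. A *vote vector* $v$ consists of $m$ positive integers, whose sum $n$ may vary. The *quota* of party $p$ is $q(p)=\omega v_p/n$.

A *seat assignment* gives every seat to a party. The *representation* $r_p$ of party $p$ is the total weight of its seats. A vector $r\in\mathbb R^m$ is *realisable* if it lists the representations of some seat assignment.

A *weighted-seat assignment method* (WSAM) $F$ returns a non-empty set of seat assignments for each $v$ and $w$. Their representation vectors are the *outcomes* of $F$ at $v$. Unless stated otherwise, $m$ and $w$ are fixed, so our negative results never compare different sets of seats.

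**Definition 1 (Population monotonicity, PM).** A WSAM satisfies PM if, for all outcomes $r$ at $v$ and $r'$ at $v'$ and all parties $i,j$,
$$\frac{v'_i}{v'_j}>\frac{v_i}{v_j}\quad\Longrightarrow\quad r'_i\ge r_i\ \text{ or }\ r'_j\le r_j .$$

A WSAM is *anonymous* if permuting the votes permutes the set of outcomes accordingly. It is *concordant* if $v_i>v_j$ always implies $r_i\ge r_j$. Anonymity and PM imply concordance, as one sees by exchanging the votes of $i$ and $j$.

We need two axioms from [4]. *Lower quota up to one seat* (WLQ-1) requires that each party $p$ has $r_p\ge q(p)$, or $r_p+w_t>q(p)$ for some seat $t$ that it does not hold. *Upper quota up to one seat* (WUQ-1) requires $r_p\le q(p)$, or $r_p-w_t<q(p)$ for some seat $t$ that it holds. The *deviation* of a WSAM is the supremum of $|r_p-q(p)|$ over all vote vectors, outcomes and parties.

The three methods of [4] assign the seats in the order $1,\dots,k$. Let $g_p$ be the weight that $p$ has received so far. Seat $t$ goes to a party maximising $v_p/g_p$ under $\text{Adams}_\omega$, maximising $v_p/(g_p+w_t)$ under $\text{D'Hondt}_\omega$, and maximising $q(p)-g_p$ under the Greedy method. For $\text{Adams}_\omega$ we set $v_p/0=\infty$ and break ties between seatless parties in favour of more votes.

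**Example 1.** Let $w=(4,3,2,1)$. At $v=(103,102,101,100)$, all three methods produce the outcome $(4,3,2,1)$. At $v'=(104,105,98,99)$, they produce $(3,4,1,2)$. Party 1 has won a vote and lost weight, while party 4 has lost a vote and won weight. △

## 3 Three Parties

The *Sainte-Laguë sequence* [2, 3] assigns the seats in the order $1,\dots,k$. Each seat goes to a party maximising $v_p/(a_p+\frac12)$, where $a_p$ is the *number* of seats that $p$ already holds. For unit weights and three parties, it is known to satisfy PM and quota [1]. Both properties carry over to weighted seats.

**Theorem 1.** *For $m\le3$ and any weights, the Sainte-Laguë sequence satisfies PM, WLQ-1 and WUQ-1. In particular, its deviation is at most $w_1$.*

*Proof.* Let $a_p(t)$ be the number of seats of $p$ after round $t$, and put $w_{k+1}=0$. Then
$$r_p=\sum_{t\in[k]}(w_t-w_{t+1})\,a_p(t).\tag{1}$$
If $1/\lambda$ is the winning ratio in round $t$, then $|a_p(t)-\lambda v_p|\le\frac12$ for all $p$.

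Compare two elections after the same round $t$. If $a'_i(t)<a_i(t)$ and $a'_j(t)>a_j(t)$, then $\lambda'v'_i\le\lambda v_i$ and $\lambda'v'_j\ge\lambda v_j$, so $v'_i/v_i\le v'_j/v_j$. The counts sum to $t$ in both elections. Hence a party with the strictly largest growth factor $v'_p/v_p$ has $a'_p(t)\ge a_p(t)$ for all $t$, and so $r'_p\ge r_p$ by (1). Likewise, a party with the strictly smallest growth factor has $r'_p\le r_p$. If $v'_i/v_i>v'_j/v_j$ and there is at most one further party, then $i$ has the strictly largest factor or $j$ has the strictly smallest. This proves PM.

Now put $\alpha=v_p/n<1$ and $\varepsilon_j=a_j(t)-\lambda v_j$. Then
$$|a_p(t)-\alpha t|=\Big|(1-\alpha)\varepsilon_p-\alpha\sum_{j\ne p}\varepsilon_j\Big|\le\frac{1+\alpha}2<1 .$$
By (1), we have $r_p-q(p)=\sum_t(w_t-w_{t+1})(a_p(t)-\alpha t)$. If $r_p<q(p)$, let $t_0$ be the first seat not given to $p$. The terms with $t<t_0$ are non-negative, so $r_p-q(p)>-w_{t_0}$. If $r_p>q(p)$, let $t_0$ be the first seat given to $p$. The terms with $t<t_0$ are non-positive, so $r_p-q(p)<w_{t_0}$. ∎

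## 4 The Number of Represented Parties

The paradox in Example 1 arises because two disjoint pairs of parties change places at once. This mechanism constrains every concordant method.

**Definition 2 (Stepped vectors).** A vector of length $m$ is *stepped* if it has the form $(a,\dots,a,b,c,\dots,c)$ with $a\ge b\ge c$, where either run may be empty. Let $\pi=\pi(m,w)$ be the largest number of positive entries of a realisable stepped vector.

Thus a non-increasing vector is stepped exactly when it has at most one strict descent, or two at consecutive positions.

**Theorem 2.** *Under a concordant WSAM satisfying PM, a party that has fewer votes than at least $\pi$ other parties receives no seat. Conversely, some anonymous WSAM satisfying PM gives a seat to each of the $\pi$ largest parties in every election without ties.*

*Proof.* For an ordering $\gamma$ of the parties and an integer $N\ge1$, let $y^{\gamma,N}$ give $N+m-h$ votes to the party in position $h$. Choose an outcome at each of these vote vectors. There are finitely many outcomes and orderings. So we may restrict $N$ to an infinite set on which, for every $\gamma$, the chosen outcome $\rho^\gamma$ does not depend on $N$. We claim:

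(∗) If $i$ precedes $j$ in both $\gamma$ and $\gamma'$, then their representations do not move in opposite directions from $\rho^\gamma$ to $\rho^{\gamma'}$.

Indeed, in both orderings the ratio $y_i/y_j$ exceeds 1 and tends to 1 as $N$ grows. By choosing the two values of $N$ separately, we can make either ratio the larger one. So PM excludes both patterns.

Suppose two neighbours in an ordering are exchanged. Every other pair keeps its order, and any gain is matched by some loss. By (∗), only the two neighbours can change their representation.

Fix $\gamma$, name the parties $1,\dots,m$ in this order, and write $\rho=\rho^\gamma$. By concordance, $\rho$ is non-increasing. Suppose that $\rho_i>\rho_{i+1}$ and $\rho_j>\rho_{j+1}$ with $j\ge i+2$. Exchange $i$ with $i+1$, and then $j$ with $j+1$, to obtain an outcome $\rho'$. Each pair keeps its total, so concordance gives
$$\rho'_{i+1}\ge\tfrac12(\rho_i+\rho_{i+1})>\rho_{i+1},\qquad \rho'_j\le\tfrac12(\rho_j+\rho_{j+1})<\rho_j .$$
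This contradicts (∗) for the parties $i+1$ and $j$. Hence $\rho$ is stepped, and $\rho_1+\dots+\rho_\pi=\omega$.

Now let $r$ be an outcome at any $v$, and choose $\gamma$ so that $v_1\ge\dots\ge v_m$. Suppose that $v_j<v_\pi$ and $r_j>0=\rho_j$. Then $r_i<\rho_i$ for some $i\le\pi$. For large $N$ we have $v_i/v_j>y^{\gamma,N}_i/y^{\gamma,N}_j$, which contradicts PM.

For the converse, take a realisable stepped vector with $\pi$ positive entries, and let $h$ be the position of its entry $b$. Hand out its bundles by rank, allowing every way of breaking ties. A party that loses weight must move from a rank at most $h$ to a rank at least $h$. A party that gains weight must do the opposite. So if $i$ loses and $j$ gains, then $v_i\ge v_j$ and $v'_i\le v'_j$, as PM requires. ∎

The weights have *distinct subset sums* if no two different sets of seats have the same total weight.

**Corollary 3.** *Let $m\ge4$ and let the weights have distinct subset sums. Under an anonymous or concordant WSAM satisfying PM, a party that is outvoted by two others receives no seat.*

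*Proof.* A realisable vector cannot have two equal positive entries. If a stepped vector has three positive entries and $\rho_1>\rho_2>\rho_3$, then $\rho_4=\rho_3>0$. Hence $\pi\le2$. ∎

**Example 2.** The weights $(7,6,5,3)$ have distinct subset sums. So do the weights $w_t=M+2^{k-t}$ for any $M\ge2^k$, which are nearly equal when $M$ is large. With these weights and at least four parties, the third-largest party in an election without ties gets nothing, even if it has almost a third of the votes. Weights drawn independently and uniformly from $[W]$ have distinct subset sums with probability at least $1-3^k/W$, by a union bound. △

It is also hard to recognise when a third party can be represented. The proof is in the Appendix.

**Proposition 4.** *For $m=4$ and weights encoded in binary, deciding whether $\pi\ge3$ is NP-complete.*

## 5 Tranche Methods

We now drop concordance. The following methods apply divisors to fixed portions of weight instead of individual seats.

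**Definition 3 (Tranche methods).** A *scheme* gives each party $p$ integer *levels* and real *divisors*
$$L_p=b_p(0)<\dots<b_p(h_p)=U_p,\qquad 0<d_p(1)<\dots<d_p(h_p),$$
where $h_p\ge0$, such that the following set is non-empty:
$$B=\Big\{r\in\mathbb R^m : L_p\le r_p\le U_p\text{ for all }p,\ \sum_p r_p=\omega\Big\}.$$
The $\ell$-th *tranche* of $p$ is the interval $[b_p(\ell-1),b_p(\ell)]$, and its *priority* at $v$ is $v_p/d_p(\ell)$. Given $r\in B$, this tranche is *started* if $r_p>b_p(\ell-1)$ and *unfinished* if $r_p<b_p(\ell)$.

A vector $r\in B$ is a *solution* at $v$ if no unfinished tranche has a higher priority than a started one. A WSAM is a *tranche method* for the scheme if all its outcomes are solutions.

To find a solution, start each party at $L_p$ and pay out tranches in order of decreasing priority until the total reaches $\omega$. The result is a *corner*: a point of $B$ in which all coordinates but at most one are levels of their parties. A scheme is *feasible* if all its corners are realisable.

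**Example 3.** Let $m=4$ and $w=(10,6,4,2)$. Give every party the levels $0,10,20,22$ and the divisors $1,2,3$. Up to order, the positive entries of a corner are $(22)$, $(20,2)$, $(12,10)$ or $(10,10,2)$. The scheme is feasible because $10=6+4$. △

**Proposition 5.** *Every tranche method satisfies PM. A scheme has a tranche method if and only if it is feasible.*

*Proof.* Let $r$ and $r'$ be solutions at $v$ and $v'$, with $r'_i<r_i$ and $r'_j>r_j$. Some tranche of $i$, with divisor $d$, is started in $r$ and unfinished in $r'$. Some tranche of $j$, with divisor $d'$, is unfinished in $r$ and started in $r'$. Therefore
$$v'_i/v'_j\le d/d'\le v_i/v_j,\tag{2}$$
which proves PM.

A feasible scheme has a tranche method, by the procedure above. Conversely, suppose that a tranche method exists, and let $r$ be a corner. For each party whose coordinate is a level, choose a positive rational $v_p$ that puts the priorities of its started tranches above 1 and those of its unfinished tranches below 1. If one party lies strictly inside a tranche, give it a rational number of votes sufficiently close to that tranche's divisor. Scale $v$ to integers.

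Every started tranche now has a strictly higher priority than every other unfinished tranche. A solution $r'\ne r$ at $v$ would force equality in (2), which is impossible. So $r$ is the only solution at $v$, and it must be realisable. ∎

Call a party *active* under a WSAM if its representation is not the same in all outcomes.

**Theorem 6.** *For any weights, a WSAM with at least four active parties satisfies PM if and only if it is a tranche method for a feasible scheme.*

The statement is false for three parties (Example 4 in the Appendix). To prove it, we first extend the method to real votes and fractional outcomes, and then read off the divisors.

Let $F$ satisfy PM. Let $L_p$ and $U_p$ be the least and greatest representation of $p$ over all outcomes, and define $B$ as above. For an outcome $r$, let $X_r\subseteq\mathbb R^m$ be the closure of the set of points $(\log(cv_1),\dots,\log(cv_m))$ for which $c>0$ and $r$ is an outcome at $v$. These finitely many closed sets have a dense union, so they cover $\mathbb R^m$.

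Put $G(x)=\{r:x\in X_r\}$, and let $\Gamma(x)\subseteq B$ be the convex hull of $G(x)$. Since the sets $X_r$ are closed, $G(x')\subseteq G(x)$ for all $x'$ near $x$. In particular, $\Gamma$ has a closed graph. We write $e_p$ for the $p$-th unit vector.

**Proposition 7.** *If $F$ satisfies PM, then:*

*(a) For $r\in\Gamma(x)$ and $i\ne j$, some $\rho\in G(x)$ has $\rho_i\ge r_i$ and $\rho_j\le r_j$.*

*(b) If $r\in\Gamma(x)$ and $r'\in\Gamma(x')$ satisfy $r'_i<r_i$ and $r'_j>r_j$, then $x'_i-x'_j\le x_i-x_j$.*

*(c) Every $r\in B$ lies in $\Gamma(x)$ for some $x$.*

*Proof.* With $G$ in place of $\Gamma$, statement (b) follows from PM by taking limits. Since all outcomes have the same sum, this has the following consequence.

(∗∗) Let $r\in G(x)$ and $r'\in G(x')$. If $x'-x$ has its unique largest entry at $i$ and its unique smallest entry at $j$, then $r'_i\ge r_i$ and $r'_j\le r_j$.

For (a), take $\rho\in G(x+\varepsilon(e_i-e_j))\subseteq G(x)$ with $\varepsilon>0$ small. By (∗∗), the two inequalities hold against every member of $G(x)$, and hence against every member of $\Gamma(x)$.

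For (b), use (a) to replace $r$ by a member of $G(x)$. Use it again, with $i$ and $j$ exchanged, to replace $r'$ by a member of $G(x')$. Both strict inequalities are preserved.

For (c), fix a point $z^\rho\in X_\rho$ for each outcome $\rho$. Choose $T>0$ larger than every difference between two coordinates of one of these points. Applying (∗∗) to each $z^\rho$ shows that every member of $G(T(e_i-e_j))$ has $i$-th entry $U_i$ and $j$-th entry $L_j$. By (b),
$$x_i-x_j>2T\ \text{ and }\ r'\in\Gamma(x)\quad\Longrightarrow\quad r'_i=U_i\ \text{ or }\ r'_j=L_j.\tag{3}$$

We finish with the usual existence argument for market equilibria. Kakutani's theorem [7] states that a correspondence from a non-empty compact convex subset of a Euclidean space to itself has a fixed point if it has a closed graph and non-empty convex values. Given $r\in B$, put $K=[0,3T]^m$ and apply the theorem on $K\times B$ to
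$$(x,r')\ \longmapsto\ \Big(\operatorname*{arg\,max}_{y\in K}\ \langle y,r-r'\rangle\Big)\times\Gamma(x).$$
Let $(x,r')$ be a fixed point. If $r'\ne r$, there are $i,j$ with $r'_i<r_i\le U_i$ and $r'_j>r_j\ge L_j$. Then $x_i=3T$ and $x_j=0$, contradicting (3). ∎

Let $B^\circ$ consist of the points of $B$ with $L_p<r_p<U_p$ for all active $p$. It contains the average of all outcomes, so it is non-empty, convex and dense in $B$. Call $r\in B^\circ$ *regular* if none of its active coordinates is an integer. The regular points are also dense in $B$.

**Proposition 8.** *Let $F$ satisfy PM and have at least four active parties. Then there are non-decreasing functions $D_p:\{L_p+1,\dots,U_p\}\to\mathbb R_{>0}$, one for each active party, such that*
$$\exp(x_i-x_j)=\frac{D_i(\lceil r_i\rceil)}{D_j(\lceil r_j\rceil)}$$
*whenever $r\in\Gamma(x)$ is regular and $i,j$ are active.*

*Proof.* All parties mentioned in this proof are active. Let $r\in\Gamma(x)$ and $r'\in\Gamma(x')$ be regular, and let $i\ne j$. We first show that
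$$\lceil r'_i\rceil\le\lceil r_i\rceil\ \text{ and }\ \lceil r'_j\rceil\ge\lceil r_j\rceil\quad\Longrightarrow\quad x'_i-x'_j\le x_i-x_j.\tag{4}$$
Outcomes are integer vectors. So Proposition 7(a) gives $\rho\in G(x)$ with $\rho_i\ge\lceil r_i\rceil$ and $\rho_j\le\lfloor r_j\rfloor$. It also gives $\rho'\in G(x')$ with $\rho'_i\le\lfloor r'_i\rfloor$ and $\rho'_j\ge\lceil r'_j\rceil$. Under the premise of (4), we get $\rho'_i<\rho_i$ and $\rho'_j>\rho_j$, and Proposition 7(b) applies.

For regular $r$, put $\theta_{ij}(r)=x_i-x_j$, where $x$ is any point with $r\in\Gamma(x)$. Such a point exists by Proposition 7(c). Applying (4) in both directions shows that $\theta_{ij}(r)$ is well defined and depends only on $\lceil r_i\rceil$ and $\lceil r_j\rceil$.

Fix a party $p$ and an integer $c$ with $L_p<c<U_p$. The slice $S=\{r\in B^\circ:r_p=c\}$ is non-empty and convex. Call $r\in S$ *plain* if no other active coordinate is an integer. Near a plain point $r$, choose regular points $r^-$ and $r^+$ with $r^-_p<c<r^+_p$. For $j\ne p$, put
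$$J(r)=\theta_{pj}(r^+)-\theta_{pj}(r^-).$$
By (4), $J(r)\ge0$. The value does not depend on $j$, because $\theta_{pj}-\theta_{pj'}=\theta_{j'j}$ is the same at $r^-$ and $r^+$. Moreover, the formula for any one $j$ depends only on $\lceil r_j\rceil$. So two plain points have the same value of $J$ as soon as they share one ceiling $\lceil r_j\rceil$ with $j\ne p$.

Here we use the fourth party. Any two coordinates $r_j,r_{j'}$ other than $r_p$ can be varied independently within $S$, since another party absorbs the difference. The points at which two of them are integers therefore lie in finitely many affine subspaces of codimension two in $S$. After a small perturbation of its endpoints, the segment between any two plain points avoids these subspaces. Along this segment the ceilings change one at a time. Hence $J$ has the same value $J_p(c)$ at all plain points.

Put $\varphi_p(a)=\sum_{L_p<c<a}J_p(c)$, which is non-decreasing in $a$. By construction, the quantity
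$$\theta_{ij}(r)-\varphi_i(\lceil r_i\rceil)+\varphi_j(\lceil r_j\rceil)$$
is unchanged when a single coordinate of $r$ crosses an integer. The same segment argument, now in $B^\circ$, shows that it is constant on the regular points. Fix one regular $r^0\in\Gamma(x^0)$. Then the functions $D_p(a)=\exp\big(\varphi_p(a)+x^0_p-\varphi_p(\lceil r^0_p\rceil)\big)$ have the required property. ∎

*Proof of Theorem 6.* One direction is Proposition 5. For the other, take the functions of Proposition 8. The tranches of an active party $p$ are the maximal runs of unit intervals $[a-1,a]$ on which $D_p(a)$ is constant, and this constant is the divisor. Inactive parties have no tranches.

Let $\rho$ be an outcome at $v$, and suppose that $\rho_i>L_i$ and $\rho_j<U_j$. The lowest priority of a started tranche of $i$ is $v_i/D_i(\rho_i)$. The highest priority of an unfinished tranche of $j$ is $v_j/D_j(\rho_j+1)$. We must show that the first is at least the second.

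For $i=j$, this holds because $D_i$ is non-decreasing. For $i\ne j$, the point $\rho-\frac12(e_i-e_j)$ lies in $B$. Choose a regular point $r$ near it, and $x$ with $r\in\Gamma(x)$. Then $r_i<\rho_i$ and $r_j>\rho_j$, so Propositions 8 and 7(b) give
$$\frac{D_i(\rho_i)}{D_j(\rho_j+1)}=\exp(x_i-x_j)\le\frac{v_i}{v_j}.$$
Thus $F$ is a tranche method. Its scheme is feasible by Proposition 5. ∎

## 6 Lower and Upper Quota

Two seats are of the same *kind* if they have the same weight. Let kind $\tau$ have weight $u_\tau$ and occur $k_\tau$ times. Put $\sigma=\sum_\tau u_\tau$, the weight of one seat of each kind. If there are few kinds and many seats, a good scheme is available.

**Theorem 9.** *For every $m$ and all weights, there is an anonymous WSAM that satisfies PM and has deviation less than $2m^2\sigma$. One of its seat assignments can be computed in polynomial time.*

*Proof.* Let $h=\max\{1,\lfloor\omega/(m\sigma)\rfloor\}$ and $\eta=\omega/h$. Then $h\le k$ and $\eta<2m\sigma$. Give every party the divisors $d(\ell)=\ell$ and the levels
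$$b(\ell)=\sum_\tau u_\tau\lfloor \ell k_\tau/h\rfloor\qquad(0\le\ell\le h).$$
We have $b(0)=0$, $b(h)=\omega$ and $\ell\eta-\sigma<b(\ell)\le\ell\eta$.

If $h=1$, each corner gives everything to one party, so the scheme is feasible. If $h\ge2$, then $\eta\ge m\sigma$, so the levels increase strictly. Consider a corner with $m-1$ parties at levels $b(\ell_p)$. If $\sum_p\ell_p\ge h+1$, these levels would sum to more than $(h+1)\eta-(m-1)\sigma>\omega$. Hence $\sum_p\ell_p\le h$. So we can give each of these parties $\lfloor\ell_pk_\tau/h\rfloor$ seats of each kind $\tau$, and give the remaining seats to the last party. The scheme is again feasible.

Let the WSAM pay out tranches by priority, allowing every way of breaking ties. It is anonymous, it satisfies PM by Proposition 5, and one run takes polynomial time.

Let $1/\lambda$ be the priority of the last tranche started. A party that has started $\ell$ tranches has $\ell\le\lambda v_p$, so $r_p\le\eta\lambda v_p$. Summing gives $\omega\le\eta\lambda n$, and hence $q(p)\le\eta\lambda v_p$. If $r_p<\omega$, the first unfinished tranche $\ell$ of $p$ has $\ell\ge\lambda v_p$. Therefore
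$$r_p\ge b(\ell-1)\ge\eta\lambda v_p-\eta-\sigma\ge q(p)-(2m+1)\sigma .$$
The differences $r_p-q(p)$ sum to zero, so none exceeds $(m-1)(2m+1)\sigma<2m^2\sigma$. ∎

Call the weights *generic* if any two sets of seats with the same total weight contain the same number of seats of each kind. Unit weights are generic, with $\sigma=w_1$. Weights with distinct subset sums are generic, with $\sigma=\omega$. For every generic weight vector and $m\ge4$, Theorem 9 is optimal up to a factor depending only on $m$.

**Theorem 10.** *For $m\ge4$ and generic weights, every WSAM satisfying PM has deviation greater than $\sigma/400$.*

*Proof.* Suppose that $F$ satisfies PM and has deviation $\Delta\le\sigma/400\le\omega/400$. Letting the vote share of $p$ tend to 1 gives
$$U_p\ge\omega-\Delta\qquad\text{and hence}\qquad\sum_{j\ne p}L_j\le\Delta\qquad\text{for all }p.\tag{5}$$
So all parties are active, and we may use the feasible scheme constructed in the proof of Theorem 6. By continuity and convexity, every $r\in\Gamma(x)$ is within $\Delta$, in each coordinate, of the quota vector of the real votes $(\exp x_1,\dots,\exp x_m)$.

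Put $\omega'=\omega-\sum_pL_p>0$. For $\alpha\in[0,\frac12]$, let $\beta_p(\alpha)$ be the largest level of $p$ that is at most $L_p+\alpha\omega'$.

*Step 1: the levels are dense.* We claim that
$$\beta_p(\alpha)\ge L_p+\alpha\omega'-4\Delta.\tag{6}$$
Write $b=\beta_p(\alpha)$ and $y=L_p+\alpha\omega'$, and suppose that $y-b>4\Delta$. Fix $j\ne p$ and put $z_0=L_j+\omega'/2$. By (5),
$$y\le\tfrac12(\omega+\Delta)<U_p\qquad\text{and}\qquad\tfrac12(\omega-\Delta)\le z_0<U_j .$$
Choose non-integers $a',a,z$ with $b<a'<a<y$ and with $z$ slightly below $z_0$. Both $\omega-a-z$ and $\omega-a'-z$ lie strictly between $\sum_{i\ne p,j}L_i$ and $\sum_{i\ne p,j}U_i$, and at least two parties remain. So there are regular points $r,r'$ with $r_p=a$, $r'_p=a'$ and $r_j=r'_j=z$. Choose $x,x'$ with $r\in\Gamma(x)$ and $r'\in\Gamma(x')$.

The numbers $a$ and $a'$ lie in the same tranche. By Proposition 8, the ratio of the quotas of $p$ and $j$ is the same at $x$ and $x'$. Therefore
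$$\frac{a-\Delta}{z+\Delta}\le\frac{a'+\Delta}{z-\Delta},\qquad\text{that is,}\qquad(a-a')z\le\Delta(a+a'+2z).$$
Passing to the limit gives $(y-b)z_0\le\Delta(y+b+2z_0)$. But $y+b<2y-4\Delta\le2z_0$, so $y-b\le4\Delta$. This contradiction proves (6).

*Step 2: the seats making up the levels are almost additive.* The *composition* of a set of seats is the vector counting its seats of each kind. Write $\mathbf k=(k_\tau)_\tau$ and $\|\xi\|=\sum_\tau u_\tau|\xi_\tau|$.

Let $\alpha_1,\alpha_2,\alpha_3\in[0,\frac12]$ sum to 1. Give $\beta_p(\alpha_p)$ to each party $p\le3$, give $L_p$ to each party $p\ge5$, and give the remainder to party 4. By (6), this remainder lies in $[L_4,L_4+12\Delta]\subseteq[L_4,U_4]$. So the vector is a corner, and it is realisable.

Every $\alpha\in[0,\frac12]$ occurs in such a triple. Hence each $\beta_p(\alpha)$ with $p\le3$ is the weight of some set of seats. By genericity, all such sets have the same composition $c_p(\alpha)$. In the corner above, the parties $p\ge4$ together hold weight at most $13\Delta$, by (5). Their seats have composition $\mathbf k-\sum_{p\le3}c_p(\alpha_p)$, so
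$$\|c_1(\alpha_1)+c_2(\alpha_2)+c_3(\alpha_3)-\mathbf k\|\le13\Delta .$$
Define $f(\alpha)=c_1(\alpha)+c_2(\alpha)+c_3(\alpha)-3\alpha\mathbf k$. Summing over the three cyclic shifts of the triple gives
$$\|f(\alpha_1)+f(\alpha_2)+f(\alpha_3)\|\le39\Delta.\tag{7}$$

*Step 3: $f$ is small.* We adapt the doubling argument of Hyers [6]. Let $M=\sup_\alpha\|f(\alpha)\|$, which is finite. We have $\|f(0)\|=L_1+L_2+L_3\le3\Delta$. Now apply (7) three times.

- The triple $(0,\frac12,\frac12)$ gives $\|f(\frac12)\|\le21\Delta$.
- For $\alpha\in[\frac14,\frac12]$, the triple $(\alpha,\alpha,1-2\alpha)$ gives $\|f(\alpha)\|\le\frac12(39\Delta+M)$.
- For $\alpha\in[0,\frac14]$, the triple $(\alpha,\frac12-\alpha,\frac12)$ then gives $\|f(\alpha)\|\le60\Delta+\frac12(39\Delta+M)$.

It follows that $M\le159\Delta$, and hence that $\|f(\alpha)\|\le99\Delta$ on $[\frac14,\frac12]$.

*Step 4: seats are indivisible.* Compositions are integer vectors. So $|f_\tau(\alpha)|$ is at least the distance from $3\alpha k_\tau$ to the nearest integer. For $\alpha$ uniform on $[\frac13,\frac12]$, the number $3\alpha k_\tau$ is uniform on $[k_\tau,\frac32k_\tau]$, and this distance has mean $\frac14$. Thus the mean of $\|f(\alpha)\|$ is at least $\sigma/4$. Together with Step 3, this gives $\sigma\le396\Delta$, a contradiction. ∎

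For unit weights, D'Hondt combines PM with lower quota, and Adams combines it with upper quota [1]. An arbitrarily small relative change in the weights can rule out both combinations.

**Corollary 11.** *Let $m\ge4$ and $w_t=M+2^{k-t}$ with $M\ge2^k$. Every WSAM satisfying PM has an outcome in which one party is above its quota and another is below its quota, each by more than $k\,w_1/(800(m-1))$. For $k\ge800(m-1)$, it therefore violates both WLQ-1 and WUQ-1.*

*Proof.* These weights are generic, and $\sigma=\omega\ge kw_1/2$. By Theorem 10, in some outcome a party misses its quota by more than $kw_1/800$. The differences $r_p-q(p)$ sum to zero. So another party misses its quota in the opposite direction by at least a $1/(m-1)$ fraction of this amount. ∎

Any of these quota guarantees thus requires relaxing PM. Following the approach of [4] to the quota axioms, we allow paradoxes that are smaller than a seat.

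**Definition 4 (PM up to any seat, PM-X).** A WSAM satisfies PM-X if the following holds whenever it returns assignments $s$ at $v$ and $s'$ at $v'$, with outcomes $r$ and $r'$, and $v'_i/v'_j>v_i/v_j$. For every seat $t$ of $i$ under $s$ and every seat $t'$ of $j$ under $s'$,
$$\min\{r_i-r'_i,\ r'_j-r_j\}<\max\{w_t,w_{t'}\}.$$

PM implies PM-X, and the two coincide for unit weights. The Greedy method fails PM-X, because for unit weights it is the largest remainder method, which exhibits the population paradox [1]. The other two methods of [4] satisfy it, as we show in the Appendix.

**Proposition 12.** *$\text{D'Hondt}_\omega$ satisfies PM-X. So does $\text{Adams}_\omega$, with ties between seatless parties broken in favour of more votes.*

**Table 1.** Whether a method satisfies an axiom for all weights (✓) or violates it for some (✗). The quota entries in the first three rows are from [4].

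| | PM | PM-X | WLQ-1 | WUQ-1 |
|---|:-:|:-:|:-:|:-:|
| $\text{Adams}_\omega$ | ✗ | ✓ | ✗ | ✓ |
| $\text{D'Hondt}_\omega$ | ✗ | ✓ | ✓ | ✗ |
| Greedy method | ✗ | ✗ | ✓ | ✓ |
| Sainte-Laguë sequence, $m\le3$ | ✓ | ✓ | ✓ | ✓ |
| Any method with PM, $m\ge4$ | ✓ | ✓ | ✗ | ✗ |

## 7 Conclusion and Future Work

With at least four active parties, the population monotone methods for weighted seats are exactly the tranche methods. For generic weights and a fixed number of at least four parties, their best deviation is of the order of one seat of each kind. When generic weights are all different, this is a constant fraction of the total weight. Exact population monotonicity is affordable with three parties, or with many seats of few kinds. In other cases, the weighted Adams and D'Hondt methods still provide it up to any seat.

Three questions remain open. First, the bounds of Theorems 9 and 10 differ by a factor of order $m^2$. Second, generic integer weights must be exponentially large in the number of kinds. Theorems 2, 6 and 9 also cover small weights, but we have not determined the best deviation for them. Third, for three parties, we do not know whether PM is compatible with the stronger axioms WLQ-X-r and WUQ-X of [4].

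## Appendix: Supplementary Material

### A.1 Supplementary Material for Section 4

*Proof of Proposition 4.* A seat assignment is a certificate, so the problem is in NP. It is NP-complete to decide whether a list of positive integers has two disjoint non-empty sublists with the same sum [10]. Given such a list with total $X$, use its entries as weights, and add two seats of weights $X+1$ and $2X+2$.

If two disjoint sublists both have sum $c>0$, then the stepped vector $(3X+2-2c,\ X+1,\ c,\ c)$ is realisable, so $\pi=4$. Otherwise the list has distinct subset sums. Each added weight exceeds the sum of all smaller ones, so the full weight vector also has distinct subset sums. Then $\pi\le2$, by the proof of Corollary 3. ∎

### A.2 Supplementary Material for Section 5

**Example 4 (Theorem 6 fails for three parties).** Let $m=3$ and $w=(4,2,1)$. The Sainte-Laguë sequence satisfies PM by Theorem 1. Suppose it were a tranche method.

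The method can give all seats to any one party, so every non-negative vector with sum 7 lies in $B$. Neither $(1,1,5)$ nor $(2,2,3)$ is realisable. By feasibility, at most one party has the level 1, and at most one has the level 2. So there are distinct parties $i,j$ such that 2 is not a level of $i$ and 1 is not a level of $j$.

For all nearly equal votes that rank $i$ second and $j$ third, the outcome has $r_i=2$ and $r_j=1$. Each of the two parties then has a fixed tranche that is both started and unfinished. These tranches must have equal priorities, which determines $v_i/v_j$. But this ratio varies among such elections, a contradiction. △

### A.3 Supplementary Material for Section 6

*Proof of Proposition 12.* Consider a violation of PM-X, and put $\mu=\max\{w_t,w_{t'}\}$. Then $r'_i\le r_i-\mu$ and $r'_j\ge r_j+\mu$. Seats are assigned in order of non-increasing weight. So the last seat of $i$ under $s$ and the last seat of $j$ under $s'$ both have weight at most $\mu$. We consider the rounds in which these two seats were assigned.

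For $\text{D'Hondt}_\omega$, these rounds give
$$\frac{r_i}{v_i}\le\frac{r_j+\mu}{v_j}\le\frac{r'_j}{v_j}\qquad\text{and}\qquad\frac{r'_j}{v'_j}\le\frac{r'_i+\mu}{v'_i}\le\frac{r_i}{v'_i}.$$
Hence $v'_i/v'_j\le r_i/r'_j\le v_i/v_j$, a contradiction.

For $\text{Adams}_\omega$, they give
$$\frac{r'_i}{v_i}\le\frac{r_i-\mu}{v_i}\le\frac{r_j}{v_j}\qquad\text{and}\qquad\frac{r_j}{v'_j}\le\frac{r'_j-\mu}{v'_j}\le\frac{r'_i}{v'_i}.$$
If $r_j>0$, then $v'_i/v'_j\le r'_i/r_j\le v_i/v_j$, a contradiction. If $r_j=0$, then also $r'_i=0$. In that case $i$ received its first seat under $s$ while $j$ had none, and $j$ received its first seat under $s'$ while $i$ had none. The tie-breaking rule gives $v_i\ge v_j$ and $v'_j\ge v'_i$, which again contradicts $v'_i/v'_j>v_i/v_j$. ∎
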